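# The Cost of Failure Contours When Samples Can Be Reused

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many pass/fail simulations are needed to locate a contour of a failure probability in $d$ parameters when one random sample may be simulated at several parameter values. We assume that failure occurs when a load reaches a random capacity that is Lipschitz in the other parameters. For a $C^\alpha$ failure probability with a regular contour, the optimal cost of accuracy $\varepsilon$ is of order $\varepsilon^{-2}$ for $d=2$, $\varepsilon^{-2}\log^{3/2}(1/\varepsilon)$ for $d=3$, and $\varepsilon^{-2-(d-3)/\alpha}$ for $d\ge4$. Independent pointwise estimators need order $\varepsilon^{-2-(d-1)/\alpha}$. The lower bounds hold even if each simulation is replaced by an arbitrary yes/no question about a sample.

## 1 Introduction

This paper studies the cost of approximating level sets of the form
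$$\{x\in D: f(x)=0\},\qquad f(x)=\mathbb P(\text{failure at }x)-p_0,\qquad D=[0,1]^d .$$
Such contours separate acceptable from unacceptable designs in reliability engineering. They motivate the adaptive algorithm of Croci, Haji-Ali and Powell [1], which estimates $f$ pointwise and refines a mesh near the contour. With Monte Carlo estimators, approximation order $\alpha$ and errors controlled in $L^p$, its cost is $O(\varepsilon^{-\frac{p+1}{p}(2+\frac{d-1}{\alpha})})$. The limiting exponent $2+(d-1)/\alpha$ is the minimax exponent for independent noise [2, 3].

In the beam example of [1], however, the noise comes from a random material that the user generates and can test again at another thickness or traction. One also expects a specimen that fails to fail under harsher conditions. We ask what this structure is worth. Our contributions are:

- an algorithm that replaces $d-1$ by $d-3$ in the exponent for $d\geq4$, and finds a whole contour in two parameters at the order of cost of a single probability;
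- an algorithm for three parameters with cost $\varepsilon^{-2}\log^{3/2}(1/\varepsilon)$, below the usual multilevel bound $\varepsilon^{-2}\log^2(1/\varepsilon)$;
- lower bounds that match up to constants in every dimension.

Besides [1], the closest work is multilevel Monte Carlo for parametric expectations [4, 5, 6]. For a failure indicator, level differences at mesh size $h$ have variance $O(h)$ and cost $h^{-d}$ per sample, which again gives the exponent $2+(d-1)/\alpha$. We evaluate a difference only where the sample's own failure boundary meets the contour, at cost $h^{2-d}$ for $d\geq3$. This combines the mesh refinement of [1] with sample-dependent refinement [7, 8] and monotonicity certificates [9]. Two design variables are also critical for the *mean* of an exactly observed Lipschitz field, cf. [4]. Here the target is a quantile and each observation is one bit.

The exponent $3/2$ reflects the fact that curves of finite length are nearly straight at most scales [10]. We measure this by non-monotonicity along lines, an idea from [11], expressed through the covariogram [12]. The information inequality in our lower bounds adapts that of Barnes, Han and Özgür [13].

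Section 2 gives the assumptions, the main theorem and the basic algorithm, which Section 3 analyses. Section 4 treats three parameters, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Problem Setup and Algorithm Overview

Let $d\ge2$ and $Y=[0,1]^{d-1}$. Write $x=(y,t)$, where $y\in Y$ is a design and $t$ is a load. For a random capacity $u:Y\to\mathbb R$ and $p_0\in(0,1)$, set
$$\chi(x)=\mathbb I\{u(y)\le t\},\qquad F=\mathbb E\chi,\qquad f=F-p_0 .$$
Independent samples $u_1,u_2,\dots$ are available, but their law is unknown. A *simulation* returns $\chi_i(x)$ for a chosen $i$ and $x\in Y\times\mathbb R$. Algorithms may be adaptive and randomized. The work $W$ is the number of simulations, and arithmetic is not counted. As in [1], the error of an output $\hat f$ is
$$\mathcal E=\int_D\mathbb E\,\big|\mathbb I_{f\le0}(x)-\mathbb I_{\hat f\le0}(x)\big|\,dx .$$
We call $x$ *misclassified* if the two indicators differ. Fix $\alpha>1$ and $K\ge1$. Implied constants depend only on $d,\alpha,K,p_0$.

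**Assumption 2.1 (Regularity of the samples).** Almost surely, $|u(y)-u(y')|\le K|y-y'|_\infty$ for all $y,y'\in Y$.

Monotone systems have this property. If the failure set is a closed, nonempty, proper up-set of $\mathbb R^d$, then its capacity is $1$-Lipschitz in the coordinates $(y,0)+t(1,\dots,1)$.

**Assumption 2.2 (Regularity of $f$).** Each $F(y,\cdot)$ is $K$-Lipschitz on $\mathbb R$, and $\|F\|_{C^\alpha(D)}\le K$.

**Assumption 2.3 (Margin).** For all $a>0$, $|\{x\in D:|f(x)|\le a\}|\le2Ka$.

**Assumption 2.4 (Regular contour).** There is $q:Y\to[0,1]$ with $f(y,q(y))=0$ and $|f(y,t)|\ge|t-q(y)|/K$ on $D$.

Assumption 2.3 is the level-set condition of [1], and it follows from Assumption 2.4. The function $q$ is $K$-Lipschitz, because $F(y',t+K|y-y'|_\infty)\ge F(y,t)$.

**Theorem 2.5 (Optimal cost complexity).** *Let $K\ge K_0(d,\alpha,p_0)$. Let $\operatorname{comp}(\varepsilon)$ be the infimum of the worst-case expected work over algorithms that achieve $\mathcal E\le\varepsilon$ for all laws satisfying Assumptions 2.1, 2.2 and 2.4. As $\varepsilon\to0$,*
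$$\operatorname{comp}(\varepsilon)\asymp\begin{cases}\varepsilon^{-2},&d=2,\\ \varepsilon^{-2}\log^{3/2}(1/\varepsilon),&d=3,\\ \varepsilon^{-2-(d-3)/\alpha},&d\ge4.\end{cases}$$
*For $d\ne3$, the same holds with Assumption 2.3 in place of 2.4.*

This follows from Theorems 3.3, 4.3 and 5.1 after rescaling $\varepsilon$. Assumptions 2.1 and 2.2 are in force throughout.

### 2.1 A Local Test

Call a sample *undecided at $(x,h)$* if $\chi(y,t-(K+1)h)\ne\chi(y,t+(K+1)h)$. Checking this takes two simulations. Let $\Lambda=2K(K+1)$.

**Lemma 2.6.** *A sample is undecided at $(x,h)$ with probability at most $\Lambda h$. If it is decided, then $\chi$ equals the common test value on $\{x':|x'-x|_\infty\le h\}$. In particular, $f$ is $\Lambda$-Lipschitz.*

*Proof.* The first claim follows from Assumption 2.2. The second holds because $t'-u(y')$ differs from $t-u(y)$ by at most $(K+1)h$. ∎

### 2.2 The Adaptive Algorithm

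Let $\varepsilon\le1/2$, $h_\ell=2^{-\ell}$ and $L=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$, so that $h_L^\alpha\le\varepsilon\le h_{L-1}$. Cells of level $\ell$ are the dyadic cubes of side $h_\ell$. To test a cell is to apply the test at its centre with radius $h_\ell$.

For $\ell<L$, let $I_\ell$ be piecewise constant interpolation at cell centres. Let $I_L$ be cellwise tensor-product Lagrange interpolation of degree $\lceil\alpha\rceil$, so that $\|f-I_Lf\|_\infty\lesssim\varepsilon$. Put $I_{-1}=0$ and $\Delta_\ell=I_\ell-I_{\ell-1}$. Using independent batches of samples, define on all of $D$
$$\hat f_\ell=-p_0+\sum_{k=0}^{\ell}\frac1{N_k}\sum_{i=1}^{N_k}\Delta_k\chi_{k,i},\qquad N_k=\lceil\varepsilon^{-2}h_k/\lambda_k\rceil .$$
Here $\lambda_k=h_k^{1/2}$ if $d=2$, $\lambda_k=1/L$ if $d=3$, and $\lambda_k=(h_L/h_k)^{1/2}$ if $d\ge4$. The algorithm computes only part of these functions.

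**Algorithm 1.** The cell $D$ is active. For $\ell=0,\dots,L$:

1. For each sample in batch $\ell$, descend from $D$ through the cells refined so far. Test each one, and enter its children only if the sample is undecided. Evaluate $\Delta_\ell\chi$ on the level-$\ell$ cells reached. It vanishes on all other active cells of level $\ell$, by Lemma 2.6.
2. Form $\hat f_\ell$ on each active cell of level $\ell$. If $\ell<L$ and $|\hat f_\ell|\le\Lambda h_\ell$ there, refine the cell and make its children active. Otherwise set $\hat f=\hat f_\ell$ on it.

## 3 Complexity Analysis

In this section Assumption 2.3 holds. It gives
$$\int_D\min(1,a^2/f^2)\,dx\le\int_0^1\big|\{|f|\le a/\sqrt s\}\big|\,ds\le4Ka. \tag{3.1}$$
By Lemma 2.6, $\Delta_\ell\chi(x)$ is bounded and is nonzero with probability $O(h_\ell)$. The sequence $\hat f_\ell(x)-I_\ell f(x)$ is a martingale in $\ell$. Doob's inequality for $M=\max_\ell|\hat f_\ell-I_\ell f|$ therefore yields
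$$\mathbb E M(x)^2\lesssim\sum_\ell h_\ell/N_\ell\le\varepsilon^2\sum_\ell\lambda_\ell\lesssim\varepsilon^2. \tag{3.2}$$

### 3.1 Work Analysis

**Lemma 3.1.** *A sample in batch $\ell$ has expected work $\lesssim1+\sum_{j<\ell}h_j^{2-d}$.*

*Proof.* If $x$ lies in a refined cell of level $j$, then $|f(x)|\le2\Lambda h_j+M(x)$. Since $\varepsilon\le h_j$, this has probability $\lesssim\min(1,h_j^2/f(x)^2)$ by (3.2). By (3.1), the expected number of refined cells of level $j$ is $O(h_j^{1-d})$.

Apart from $O(1)$ simulations at the root, a sample needs $O(1)$ simulations for each refined cell on which it is undecided. A sample in batch $\ell$ is independent of the refinement decisions at levels $j<\ell$. It is therefore undecided on each such cell with probability at most $\Lambda h_j$. ∎

### 3.2 Error Analysis

**Lemma 3.2.** *Each $x\in D$ is misclassified with probability $\lesssim\min(1,\varepsilon^2/f(x)^2)$.*

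*Proof.* Suppose that $x$ is misclassified and its final cell has level $\ell$. Then $|\hat f_\ell-f|=|\hat f_\ell|+|f|$ at $x$. If $\ell<L$, then $|\hat f_\ell|>\Lambda h_\ell\ge|I_\ell f-f|$, so $|f(x)|\le M(x)$. If $\ell=L$, then $|f(x)|\le M(x)+O(\varepsilon)$. Now apply (3.2). ∎

### 3.3 Total Cost

**Theorem 3.3 (Cost of Algorithm 1).** *Algorithm 1 has $\mathcal E\lesssim\varepsilon$. Its expected work is $O(\varepsilon^{-2})$ for $d=2$, $O(\varepsilon^{-2}L^2)$ for $d=3$, and $O(\varepsilon^{-2}h_L^{3-d})$ for $d\ge4$.*

*Proof.* Lemma 3.2 and (3.1) bound the error. By Lemma 3.1, the work in the three cases is at most a constant times
$$\varepsilon^{-2}\sum_\ell(\ell+1)h_\ell^{1/2},\qquad\varepsilon^{-2}\sum_\ell L,\qquad\varepsilon^{-2}h_L^{-1/2}\sum_\ell h_\ell^{7/2-d}.\qquad∎$$

**Remark 3.4.** As in [1], one may replace the $C^\alpha$ bound by $\|f-I_Lf\|_{L^p}\lesssim h_L^\alpha$ with $\alpha>1+1/p$. Take $h_L\asymp\varepsilon^{(p+1)/(\alpha p)}$. Markov's inequality gives $|\{|f-I_Lf|>\varepsilon\}|\lesssim\varepsilon$, so Theorem 3.3 holds with this $h_L$.

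## 4 Three Parameters

For $d=3$, every level of Algorithm 1 costs the same order of work. To improve on it, we restrict each sample to a surface close to the contour. This gives a planar set whose boundary is nearly straight at most scales. We fit polygons to it, using each level as a starting guess for the next. On average over the levels, this reduces the variance by $\sqrt L$ at the same order of cost per sample.

### 4.1 Flatness at Most Scales

Fix a known function $g:Y\to\mathbb R$ with Lipschitz constant at most $K_1\lesssim1$, and put $a(y)=\chi(y,g(y))$. Extend $a$ by reflection to the torus $\mathbb T=\mathbb R^2/2\mathbb Z^2$. By Lemma 2.6, two simulations determine $a$ on a square of side $h$, except with probability $O(h)$. In particular,
$$\phi(z):=\int_{\mathbb T}\mathbb P\big(a(y)\ne a(y+z)\big)\,dy\lesssim|z|. \tag{4.1}$$
Call a segment *folded* if $a$ takes one value at both ends and the other value at the midpoint. Counting changes of value gives
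$$\nu(z):=\int_{\mathbb T}\mathbb P\big([y,y+z]\text{ is folded}\big)\,dy=\phi(z/2)-\tfrac12\phi(z).$$
Set $G(z)=\sum_{k\ge0}\nu(2^{-k}z)$, and let $m$ be a power of two.

**Lemma 4.1.** *For all $z\in\mathbb R^2$ and $s\in[0,1]$:*

1. $\sum_{\ell\ge0}h_\ell^{-1}G(h_\ell z)\lesssim|z|$;
2. $\int_{\mathbb T}\mathbb P\big(a(y)=a(y+z)\ne a(y+sz)\big)\,dy\le G(z)$;
3. $\int_{\mathbb T}\mathbb P\big((a(y+iz/m))_{i=0}^m\text{ changes value more than once}\big)\,dy\le mG(z)$.

*Proof.* (1) The sum is at most $2\sum_j2^j\nu(2^{-j}z)$. The partial sums of this series telescope to $2^n\phi(2^{-n}z)-\phi(z)\lesssim|z|$.

(2) Follow nested dyadic subsegments of $[y,y+z]$ containing $y+sz$. On the event in question, either one of them is folded, or all have end values different from $a(y+sz)$. The first alternative contributes at most $G(z)$, by translation invariance of the integral. The second contributes $O(2^{-k}|z|)$ for every $k$ by (4.1), hence zero.

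(3) Adding the midpoint of a segment increases the number of changes only if the segment is folded. A union bound gives $\sum_{k<\log_2m}2^k\nu(2^{-k}z)\le mG(z)$. ∎

### 4.2 Reconstructing One Sample

**Algorithm 2.** Put $a_{-1}=0$. To construct $a_\ell$, let $h=h_\ell$ and shift the grid $h\mathbb Z^2$ by a fresh uniform random vector. Cut each square into two triangles along the direction $(1,1)$.

1. Find $a$ at all vertices. To do so, test the dyadic squares of $\mathbb T$ from side $1$ down to side $h$, subdividing only undecided ones. Then simulate at the vertices whose values remain unknown.
2. Define a function $b$ on the edges. If the two end values of an edge agree, let $b$ be that constant. Otherwise call the edge *cut* and place $m+1$ equally spaced nodes on it. Let $H_c$ be the step function that changes from one end value to the other at $c$. Start at a node $c_0$ minimizing the $L^1$ distance between $H_{c_0}$ and $a_{\ell-1}$ on the edge. Simulate node by node towards the end whose value differs from $a(c_0)$, until the value changes. Let $b$ be the step function with its jump midway between the last two nodes.
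3. Each triangle has zero or two cut edges. In the first case, let $a_\ell$ be the constant value of $b$. In the second, join the two jumps by a line, and let $a_\ell$ be constant on each side and agree with $b$ on the boundary.

**Proposition 4.2 (Error and work per sample).** *There are deterministic $\gamma_\ell\ge0$ with $\sum_\ell\gamma_\ell\lesssim1$ such that, with $v_\ell=1/m+m\gamma_\ell$ and $v_{-1}=1$,*
$$\mathbb E\|a-a_\ell\|_{L^1(\mathbb T)}\lesssim h_\ell v_\ell,\qquad\mathbb E[\text{work at level }\ell]\lesssim m(v_\ell+v_{\ell-1})/h_\ell .$$

*Proof.* The triangles are translates of $hT_1$ and $hT_2$ for two fixed triangles $T_1,T_2$. For $\bar y\in T_i$ and $e\in S^1$, let $z_i(\bar y,e)$ be the vector spanning the chord of $T_i$ through $\bar y$ in direction $e$. Let $\mu$ be the sum of the images of $d\bar y\,de$ under $z_1$ and $z_2$, plus unit masses at $(1,0),(0,1),(1,1)$. Define
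$$\gamma_\ell=h_\ell^{-1}\int G(h_\ell z)\,d\mu(z).$$
The measure $\mu$ is finite with bounded support, so $\sum_\ell\gamma_\ell\lesssim1$ by Lemma 4.1(1).

*Step 1: error on the edges.* Let $B$ be the subset of the edges where $b\ne a$, and let $|B|$ be its length. Consider the $m+1$ equally spaced nodes on any edge. If their values change at most once, then $b$ at each point equals $a$ at the nearest node. By Lemma 2.6, this case contributes expected length $O(h^2/m)$ per edge. Any other edge contributes at most $\sqrt2h$. Averaging over the shift and applying Lemma 4.1(3), the expected number of such edges is at most $m\gamma_\ell/h$. Hence
$$\mathbb E|B|\lesssim1/m+m\gamma_\ell=v_\ell. \tag{4.2}$$

*Step 2: error inside the triangles.* For $y$ in a triangle $T$ and $e\in S^1$, let $y^\pm$ be the ends of the chord through $y$ in direction $e$. Put $Q(y,e)=\mathbb I\{a(y^-)=a(y^+)\ne a(y)\}$. Whenever $b(y^-)=b(y^+)=a_\ell(y)$, we have
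$$|a(y)-a_\ell(y)|\le Q(y,e)+\mathbb I_B(y^-)+\mathbb I_B(y^+). \tag{4.3}$$
If $T$ has no cut edge, this applies to all $y$ and $e$. Otherwise it applies when $y$ is farther than $h/m$ from the dividing line and $e$ is within angle $1/(2m)$ of that line, since the chord then misses the line.

For fixed $e$, the set of $y$ with $y^+\in B$ has area at most $\sqrt2h|B\cap\partial T|$, and likewise for $y^-$. Averaging (4.3) over an arc of directions of length $1/m$ gives
$$\int_T|a-a_\ell|\lesssim\frac{h^2}m\,\mathbb I\{T\text{ has a cut edge}\}+h|B\cap\partial T|+m\int_{S^1}\!\int_TQ\,dy\,de .$$
Sum over $T$ and take expectations. The expected number of cut edges is $O(1/h)$, so the first term gives $O(h/m)$. The second gives $O(hv_\ell)$ by (4.2). Averaging over the shift and using Lemma 4.1(2), the third gives at most
$$m\sum_{i=1}^2\int_{S^1}\!\int_{T_i}G\big(hz_i(\bar y,e)\big)\,d\bar y\,de\le mh\gamma_\ell .$$
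This proves the error bound.

*Step 3: work.* The expected number of undecided squares of side $h_j$ is $O(1/h_j)$. Finding the vertex values therefore costs $O(1/h)$.

A walk that ends at the node $c$ uses at most $1+(m/h)\|H_c-H_{c_0}\|$ simulations, where norms are in $L^1$ of the edge. By the choice of $c_0$,
$$\|H_c-H_{c_0}\|\le2\|H_c-a_{\ell-1}\|\le2\big(h/m+\|b-a\|+\|a-a_{\ell-1}\|\big).$$
The shift is independent of $(a,a_{\ell-1})$. Hence the last norm, summed over all edges, has expectation $\lesssim h^{-1}\mathbb E\|a-a_{\ell-1}\|_{L^1(\mathbb T)}\lesssim v_{\ell-1}$. With (4.2), the expected work is $\lesssim1/h+m(v_\ell+v_{\ell-1})/h$. The first term is absorbed because $mv_\ell\ge1$. ∎

### 4.3 Total Cost

**Theorem 4.3 (Cost for three parameters).** *Let $d=3$ and let Assumption 2.4 hold. There is an algorithm with $\mathcal E\lesssim\varepsilon$ and $\mathbb EW\lesssim\varepsilon^{-2}L^{3/2}$.*

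*Proof. Step 1: a pilot surface.* Run Algorithm 1 independently $\lceil C_0L\rceil$ times with tolerance $h_L$. This costs $O(L^3h_L^{-2})=O(\varepsilon^{-2})$, because $\alpha>1$. Classify each point of $h_L\mathbb Z^3\cap D$ by majority vote.

By Lemma 3.2, for a large constant $C_1$, one run misclassifies a point with $|t-q(y)|\ge C_1h_L$ with probability at most $1/4$. For large $C_0$, Hoeffding's inequality and a union bound show that all such grid points receive the correct vote with probability at least $1-\varepsilon$.

At a grid point $y\in Y$, let $g(y)$ be $h_L$ times the number of grid points $(y,t)$ voted to have $f\le0$. Interpolate $g$ bilinearly. Since $q$ is Lipschitz, on the event above we have $\|g-q\|_\infty\le C_2h_L$ and $g$ is $K_1$-Lipschitz, for constants $C_2,K_1$. If $g$ is not $K_1$-Lipschitz, replace it by $0$. The exceptional event adds at most $\varepsilon$ to $\mathcal E$. From now on we condition on $g$.

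*Step 2: the estimator.* Let $\mathcal S$ be the union of the level-$L$ cells that meet $\{|t-g(y)|\le C_2h_L\}$. Outside $\mathcal S$, put $\hat f=t-g(y)$. This has the correct sign when the pilot succeeds.

Choose a power of two $m\in[\sqrt L,2\sqrt L)$, so that
$$\sum_{\ell=-1}^Lv_\ell\lesssim L/m+m\lesssim m. \tag{4.4}$$
For a sample, take $a_0,\dots,a_L$ from Algorithm 2, viewed as functions constant in $t$, and define $a_{L+1}=I_L\chi$. On $\mathcal S$, put
$$\hat f=-p_0+\sum_{\ell=0}^{L+1}\frac1{N_\ell}\sum_{i=1}^{N_\ell}(a_\ell-a_{\ell-1})^{(\ell,i)},\qquad N_\ell=\lceil\varepsilon^{-2}mh_\ell\rceil,$$
with a fresh sample and fresh shifts for each $(\ell,i)$. Then $\mathbb E\hat f=I_Lf$ on $\mathcal S$.

*Step 3: error.* Let $e_\ell(y)=\mathbb P(a_\ell(y)\ne a(y))$ for $-1\le\ell\le L$, and let $e_{L+1}=h_L$. Lemma 2.6 gives $\mathbb E|a_{L+1}(y,t)-a(y)|^2\lesssim h_L$ on $\mathcal S$. Hence
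$$\operatorname{Var}\hat f(y,t)\lesssim s(y)^2:=\sum_{\ell=0}^{L+1}\frac{e_\ell(y)+e_{\ell-1}(y)}{N_\ell}.$$
Proposition 4.2 and (4.4) give $\int_Ys^2\lesssim\varepsilon^2$. By Assumption 2.4, a point of $\mathcal S$ is misclassified with probability $\lesssim\min\big(1,(s(y)+\varepsilon)^2/|t-q(y)|^2\big)$. Integrating in $t$ gives $O(s(y)+\varepsilon)$, and integrating in $y$ gives $O(\varepsilon)$.

*Step 4: work.* Only $O(h_j^{-2})$ cells of level $j$ meet $\mathcal S$. Descending through them with the test computes $I_L\chi$ on $\mathcal S$ at expected cost $O(1/h_L)$. Level $j$ of Algorithm 2 is run for $\sum_{\ell\ge j}N_\ell\lesssim\varepsilon^{-2}mh_j$ samples. Proposition 4.2 and (4.4) give
$$\mathbb EW\lesssim\varepsilon^{-2}m\Big(1+m\sum_{j=-1}^Lv_j\Big)\lesssim\varepsilon^{-2}m^3.\qquad∎$$

## 5 Lower Bounds

**Theorem 5.1 (Optimality).** *The lower bounds of Theorem 2.5 hold even if a simulation may return the answer to any measurable yes/no question about one sample.*

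It suffices to treat $p_0=1/2$. For other $p_0$, use a hard law with probability $\lambda=2\min(p_0,1-p_0)$. Otherwise let $u$ be constant, with value uniform on $[3,4]$ if $p_0<1/2$ and on $[-3,-2]$ if $p_0>1/2$. On $D$ this multiplies $f$ by $\lambda$, and an algorithm can simulate the mixture itself.

### 5.1 Information in One Answer

Let $u$ be a fixed function of a random input $\omega$ with law $P_\theta=\rho_\theta P_0$, where $\theta$ ranges over a finite product $\prod_j[-\delta_j,\delta_j]$. Our densities will be polynomials in $\theta$ with bounded coefficients, and will be bounded away from zero. We require the score $s_\theta=\nabla_\theta\log\rho_\theta$ to satisfy
$$\mathbb E_\theta\exp\big(c_0\langle v,s_\theta\rangle^2\big)\le3\quad\text{for all unit vectors }v, \tag{5.1}$$
with an absolute constant $c_0>0$. Give the $\theta_j$ independent prior densities $\delta_j^{-1}\cos^2(\pi\theta_j/2\delta_j)$, and put $\Gamma=\sum_j\delta_j^{-2}$.

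**Lemma 5.2.** *Consider an algorithm with bounded work and $\mathbb E_\theta W\le\Gamma$ for all $\theta$. Let $\theta'$ be a conditionally independent copy of $\theta$, given the answers and the algorithm's random seed. Then*
$$\sum_j\delta_j^{-4}\,\mathbb E(\theta_j-\theta_j')^2\gtrsim\Gamma .$$

*Proof.* Fix the seed and $\theta$. Let $B_i$ be the set of values of $\omega_i$ consistent with the answers so far. These answers have probability $\prod_iP_\theta(B_i)$. Given them, the $\omega_i$ are independent with laws $P_\theta(\cdot\mid B_i)$.

The vectors $\mu_i=\mathbb E_\theta[s_\theta\mid B_i]$ are martingales starting at zero. Only one of them moves at each step, so they are orthogonal. The score of the final answer string is $\sum_i\mu_i$, so its Fisher information has trace $\mathbb E_\theta\sum_i|\mu_i|^2$.

Unused samples have $\mu_i=0$. For the others, Jensen's inequality and (5.1) in the direction of $\mu_i$ give $c_0|\mu_i|^2\le\log3-\log P_\theta(B_i)$. The mean of $-\sum_i\log P_\theta(B_i)$ is the entropy of the answer string. The possible strings form a prefix code, so this entropy is at most $\mathbb E_\theta W\log2$. The trace is therefore $O(\mathbb E_\theta W)$.

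Let $\bar I_j$ be the prior mean of the $j$th diagonal entry of the Fisher information. For our prior, the van Trees inequality [14] states that every estimator of $\theta_j$ has mean squared error at least $(\bar I_j+\pi^2\delta_j^{-2})^{-1}$. Apply it to the posterior mean. By Cauchy–Schwarz, conditionally on the seed,
$$\sum_j\delta_j^{-4}\,\mathbb E(\theta_j-\theta_j')^2\ge\frac{2\Gamma^2}{\sum_j\bar I_j+\pi^2\Gamma}\gtrsim\frac{\Gamma^2}{\mathbb EW+\Gamma}.$$
Average over the seed using Jensen's inequality. ∎

Suppose that an algorithm has $\mathcal E\le\varepsilon$ and expected work at most $\Gamma$ on a family with contours $q_\theta$. Stopping it after $\lceil\Gamma/\varepsilon\rceil$ simulations makes its work bounded and leaves its error at most $2\varepsilon$. The output has the same joint law with $\theta'$ as with $\theta$. The triangle inequality then gives $\mathbb E\|q_\theta-q_{\theta'}\|_{L^1(Y)}\le4\varepsilon$.

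For each small $\eta>0$, we construct admissible families for which Lemma 5.2 implies
$$\mathbb E\|q_\theta-q_{\theta'}\|_{L^1(Y)}\gtrsim\eta. \tag{5.2}$$
Taking $\eta$ to be a large constant times $\varepsilon$ gives a contradiction, so $\operatorname{comp}(\varepsilon)\ge\Gamma$.

### 5.2 The Cases $d=2$ and $d\ge4$

Take $h=1$ if $d=2$, and $1/h=\lfloor(2\eta)^{-1/\alpha}\rfloor$ if $d\ge4$. Fix a smooth nonzero $\psi$ with $0\le\psi\le1/4$ and compact support in the interior of $Y$. Divide $Y$ into cubes of side $h$, and let $\psi_j$ be the copy of $\psi$ on the $j$th cube. Set
$$u(y)=U+h\sum_j\xi_j\psi_j(y).$$
Here $U$ is uniform on $[-1,2]$, the $\xi_j$ are signs with means $\theta_j$, and all are independent. Let $\delta_j=\delta=\eta/h\le1/2$.

On $D$ we have $f=(t-q_\theta(y))/3$, where $q_\theta=\frac12+h\sum_j\theta_j\psi_j$. Since $\eta\le h^\alpha$, all assumptions hold for large $K$. The coordinates $\xi_j/(1+\theta_j\xi_j)$ of the score are independent, centred and bounded by $2$, which gives (5.1). Finally, $\Gamma=\eta^{-2}h^{3-d}$, and Lemma 5.2 gives
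$$\mathbb E\|q_\theta-q_{\theta'}\|_{L^1}\gtrsim h^d\delta^{-1}\sum_j\mathbb E(\theta_j-\theta_j')^2\gtrsim h^d\delta^3\Gamma=\eta .$$
This proves Theorem 5.1 for $d\ne3$.

**Remark 5.3 (Reuse is necessary).** Take $1/h=\lfloor(2\eta)^{-1/\alpha}\rfloor$ for any $d\ge2$. One simulation of a fresh sample at a point of $D$ has Fisher trace $|\nabla_\theta F|^2/(F(1-F))\lesssim h^2$. If every simulation is of this kind, the same argument gives $\mathbb EW\gtrsim\Gamma/h^2\asymp\varepsilon^{-2-(d-1)/\alpha}$ in the worst case. The barrier of [2] thus persists on our class when samples are not reused.

### 5.3 The Case $d=3$

We use random curves that bend by about $1/m$ at each of $m^2$ scales. The parameters bias each bend according to the position and slope of the curve. Let $m$ be the largest multiple of $64$ with $m^2\le c\log(1/\eta)$, where the small constant $c$ is fixed in Step 3.

*Step 1: the reference law.* Under $P_0$, take the following independent variables:

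- $U$, uniform on $[0,1]$;
- a fair sign $\xi_J$ for each dyadic interval $J\subset[0,1]$ of length $h_\ell$, $0\le\ell<m^2$;
- $V=\zeta V_0$, where $\zeta=4^{-m^2}$ and $V_0$ has a fixed smooth density supported in $[-1,1]$.

Let $\tau_\ell(s)=\operatorname{dist}(s,h_\ell\mathbb Z)$ and $Z_0\equiv U$. On each $J$ of length $h_\ell$, the function $Z_\ell$ is affine with some slope $\sigma_J/m$, and we set
$$Z_{\ell+1}=Z_\ell+m^{-1}\xi_J\,\mathbb I\{|\sigma_J|<m\}\,\tau_\ell\quad\text{on }J .$$
Along any nested sequence of intervals, $\sigma_J$ is a simple random walk absorbed at $\pm m$. Thus $Z=Z_{m^2}$, extended with period one, is $1$-Lipschitz. Define
$$u(y)=4\operatorname{dist}\big(y_2+Z(y_1+V),\mathbb Z\big)-\tfrac12 .$$
This is $8$-Lipschitz, and each $u(y)$ is uniform on $[-1/2,3/2]$ under $P_0$.

*Step 2: the perturbation.* For each even $\ell\in[m^2/2,m^2)$, put $n_\ell=m2^\ell/16$. The indices of level $\ell$ are the triples $j=(J,r,k)$ with
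$$|J|=h_\ell,\qquad r\in32\mathbb Z,\quad|r|\le m/2,\qquad k\in[n_\ell,2n_\ell)\text{ odd}.$$
Different levels use different values of $k$. With $s_J$ the left end of $J$, define
$$S_j=n_\ell^{-1/2}\,\xi_J\,\mathbb I\{\sigma_J=r\}\cos\big(2\pi kZ_\ell(s_J)\big),\qquad\delta_j=\eta\sqrt m\,2^\ell,\qquad\rho_\theta=1+\langle\theta,S\rangle .$$
There are $\asymp m^2$ levels, and level $\ell$ has $\asymp m^24^\ell$ indices. Hence
$$\Gamma\asymp\eta^{-2}m^3\asymp\eta^{-2}\log^{3/2}(1/\eta). \tag{5.3}$$

We also need $\pi_j:=P_0(\sigma_J=r)\asymp1/m$. Let $\beta$ be the mass function of the unabsorbed walk at time $\ell$. The reflection principle gives
$$\beta(r)-\beta(2m-r)-\beta(2m+r)\le\pi_j\le\beta(r).$$
By the local limit theorem, $\beta(n)=(1+o(1))\sqrt{2/(\pi\ell)}\,e^{-n^2/(2\ell)}$ uniformly for even $|n|\le3m$. Each subtracted term is therefore at most $(e^{-1}+o(1))\beta(r)$, and $\beta(r)\asymp1/m$.

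*Step 3: admissibility.* On $D$ we have $f=\frac12(t-\frac12)+R_\theta$, where $R_\theta=\sum_j\theta_j\kappa_j$ and $\kappa_j=\mathbb E_0[S_j\chi]$. Integrating over $U$ gives
$$\kappa_j(y,t)=\frac{\sin(\pi k(2t+1)/4)}{\pi k\sqrt{n_\ell}}\operatorname{Re}\big(e^{2\pi\mathrm iky_2}w_j(y_1)\big), \tag{5.4}$$
where
$$w_j(s)=\mathbb E_0\Big[\xi_J\,\mathbb I\{\sigma_J=r\}\,e^{2\pi\mathrm ik(Z(s+V)-Z_\ell(s_J))}\Big].$$
Clearly $|w_j|\le\pi_j$. Since $\xi_J$ does not affect $Z$ outside $J$, the function $w_j$ vanishes at distance greater than $\zeta$ from $J$, modulo one.

Moreover, $w_j$ is a function bounded by one, smoothed by the density of $V$. Hence $\|\kappa_j\|_{C^{\lceil\alpha\rceil}(D)}\le2^{O(m^2)}$. The number of indices and the ratios $\delta_j/\eta$ are also $2^{O(m^2)}$. We can therefore fix $c$ so that, for small $\eta$,
$$|\langle\theta,S\rangle|\le\tfrac12,\qquad\|R_\theta\|_{C^{\lceil\alpha\rceil}(D)}\le\eta^{2/3}.$$
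As $\mathbb E_0S_j=0$, the function $\rho_\theta$ is a density with values in $[1/2,3/2]$. Assumptions 2.1, 2.2 and 2.4 follow for large $K$, and solving $f=0$ gives
$$q_\theta(y)=\tfrac12-2R_\theta(y,\tfrac12)+O(\eta^{4/3}). \tag{5.5}$$

To check (5.1), write $\langle v,S\rangle=\sum_J\xi_Jb_J$. Each $b_J$ depends only on $U$ and on the signs of longer intervals. Cauchy–Schwarz gives $b_J^2\le\sum_{r,k}v_{(J,r,k)}^2$. By Azuma's inequality, $\langle v,S\rangle$ is sub-Gaussian under $P_0$ with an absolute constant. Since $s_\theta=S/\rho_\theta$, (5.1) follows.

*Step 4: separation.* We claim that, for all real $(c_j)$,
$$\Big\|\sum_jc_j\kappa_j(\cdot,\tfrac12)\Big\|_{L^2(Y)}^2\gtrsim\sum_jm^{-5}h_\ell^4c_j^2=\eta^4m^{-3}\sum_j\delta_j^{-4}c_j^2, \tag{5.6}$$
where $\ell$ is the level of $j$.

Let $s$ lie in the middle half $J^\circ$ of $J$. Dropping $V$ changes the phase in $w_j(s)$ by at most $2\pi k\zeta=O(2^{-m/2})$. Given $\sigma_J=r$, absorption takes at least $m/2$ further steps. Ignoring absorption thus changes $Z(s)$ by at most $m^{-1}h_\ell2^{-m/2}$, and the phase by $O(2^{-m/2})$. Independence of the signs now gives
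$$w_j(s)=\pi_j\Big(e^{2\pi\mathrm ikr(s-s_J)/m}\,\Omega_k(s)+O(2^{-m/2})\Big),$$
$$\Omega_k(s)=\mathrm i\sin\frac{2\pi k\tau_\ell(s)}m\prod_{\ell<n<m^2}\cos\frac{2\pi k\tau_n(s)}m .$$
The argument of the sine lies in $[\pi/32,\pi/8]$, and that of the $n$th cosine is at most $2^{\ell-n}\pi/8$. Hence $|\Omega_k|\gtrsim1$ on $J^\circ$. Note that $\Omega_k$ does not depend on $r$.

For fixed $k$, the exponentials with $r\in32\mathbb Z$ are orthogonal on any interval of length $m/(32k)$. This length lies in $(h_\ell/4,h_\ell/2]$, so $J^\circ$ contains such an interval. Therefore
$$\int_{J^\circ}\Big|\sum_rc_{(J,r,k)}w_{(J,r,k)}\Big|^2\gtrsim m^{-2}h_\ell\sum_rc_{(J,r,k)}^2 .$$
Here the remainder is absorbed because, by Cauchy–Schwarz, its squared norm is $O(m2^{-m})$ times the right-hand side.

No other interval of the same level contributes on $J^\circ$. In (5.4), terms with different $k$ are orthogonal in $y_2$, and the sine has modulus one at $t=1/2$ because $k$ is odd. Since $k^{-2}n_\ell^{-1}\asymp m^{-3}h_\ell^3$, summing over $J$ and $k$ proves (5.6).

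*Step 5: from $L^2$ to $L^1$.* Let $X=(R_\theta-R_{\theta'})(\cdot,\frac12)$. Lemma 5.2, (5.3) and (5.6) give $\mathbb E\|X\|_2^2\gtrsim\eta^2$.

At a given $y$, only $O(mn_\ell)$ functions $\kappa_j$ of level $\ell$ are nonzero, and each is $O(n_\ell^{-3/2}m^{-1})$. Each level thus contributes $O(\eta^2/m^2)$ to $\sum_j\delta_j^2\kappa_j(y,\frac12)^2$, and the whole sum is $O(\eta^2)$.

The prior has independent centred coordinates with $|\theta_j|\le\delta_j$, so $\mathbb ER_\theta(y,\frac12)^4\lesssim\eta^4$. Since $\theta'$ has the same marginal law, $\mathbb E\|X\|_4^4\lesssim\eta^4$. Hölder's inequality gives
$$\mathbb E\|X\|_1\ge\frac{(\mathbb E\|X\|_2^2)^{3/2}}{(\mathbb E\|X\|_4^4)^{1/2}}\gtrsim\eta .$$
With (5.5), this proves (5.2). By (5.3), the proof of Theorem 5.1 is complete. ∎

## 6 Conclusions

For Lipschitz capacities, reusing samples makes a two-parameter failure contour as cheap, up to a constant, as one failure probability. A third parameter costs a factor of order $\log^{3/2}(1/\varepsilon)$. For $d\ge4$, reuse saves a factor $\varepsilon^{-2/\alpha}$ over independent estimators. None of these orders can be improved with binary answers.

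The results count simulations at unit cost, and we have not tested the algorithms numerically. For $d=3$ under the margin condition alone, our bounds leave the power of the logarithm between $3/2$ and $2$. The lower bounds do not cover solvers that return the capacity as an exact real number.

## References

[1] M. Croci, A.-L. Haji-Ali and I. C. J. Powell. An adaptive sampling algorithm for level-set approximation. arXiv:2509.14896, 2025. Presented as *Level-set approximation of noisy functions*, MCQMC 2026.

[2] R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Trans. Inform. Theory* 54, 2008.

[3] A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. *COLT*, 2017.

[4] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 1999.

[5] I. Rosenbaum and J. Staum. Multilevel Monte Carlo metamodeling. *Oper. Res.* 65, 2017.

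[6] S. Krumscheid and F. Nobile. Multilevel Monte Carlo approximation of functions. *SIAM/ASA J. Uncertain. Quantif.* 6, 2018.

[7] D. Elfverson, F. Hellman and A. Målqvist. A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA J. Uncertain. Quantif.* 4, 2016.

[8] A.-L. Haji-Ali, J. Spence and A. L. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. *SIAM J. Numer. Anal.* 60, 2022.

[9] N. Bousquet. Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. *Ann. Fac. Sci. Toulouse Math.* 21, 2012.

[10] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

[11] J. Cheeger, B. Kleiner and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. *Acta Math.* 207, 2011.

[12] B. Galerne. Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Anal. Stereol.* 30, 2011.

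[13] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890, 2019.

[14] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
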